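\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in,letterpaper]{geometry}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\def\bE{\mathbf{E}}
\def\bR{\mathbf{R}}
\def\cL{\mathcal{L}}
\def\cO{\mathcal{O}}
\def\cK{\mathcal{K}}
\def\cR{\mathcal{R}}
\def\cV{\mathcal{V}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vote}{vote}

\title{Nonconvex Finite-Sum Nested Optimization:\\ the Optimal Sample Complexity at Every Depth Is a $2/3$-Quasinorm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study compositions of finite sums with a convex penalty and a linear constraint. For two levels, the stochastic ADMM of \cite{wang} has the leading term $(2N_1+N_2)^{1/2}\epsilon^{-2}$, which pools the levels under one square root. We determine how far this term can be improved, at every depth. Let $w_j$ be the share of component $j$ in the smoothness constant, and let $\Delta$ be the initial gap. For small $\epsilon$, the optimal number of component evaluations is $\Theta\bigl((\sum_j w_j^{2/3})^{3/2}\Delta\epsilon^{-2}\bigr)$, with constants independent of the depth and no logarithmic factors. The lower bound holds for all randomized algorithms, and ADMM with a new estimator attains it. For $M$ levels of $n$ components with unit constants, the complexity is $\Theta(M^{3/2}\sqrt n\,\epsilon^{-2})$, against the earlier upper bound $\cO(M^5\sqrt n\,\epsilon^{-2})$. We also characterize all possible ways of dividing the evaluations among the components.
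\end{abstract}

\section{Introduction}
This paper concerns the problem
\begin{equation}\label{problem}
\min_{x,y}\ F(x)+r(y)\quad\text{s.t.}\quad Ax+By=c,\qquad
F=f_M\circ\dots\circ f_1,\qquad f_i=\frac1{N_i}\sum_{a=1}^{N_i}f_{i,a},
\end{equation}
where $r(y)=r_1(y_1)+\dots+r_m(y_m)$ is convex. There are $N=N_1+\dots+N_M$ components in total. The case $M=2$ is the finite-sum problem of \cite{wang}. The case $M=1$ is an ordinary finite sum, and the case $N_1=\dots=N_M=1$ is a deterministic composition of $M$ layers. We ask how many component evaluations are needed to find an $\epsilon$-stationary point.

\section{Motivation and Previous Works}
The ADMM of \cite{wang} tracks inner values, inner Jacobians and outer gradients by SARAH/SPIDER estimators \cite{sarah,fang}. It restarts all three every $(2N_1+N_2)^{1/2}$ iterations. If $L$ is the smoothness constant that the chain rule gives for $F$, the leading term of its bound is of order $\sqrt N L\Delta\epsilon^{-2}$. That paper also mentions multiple levels, but analyzes only two. This leaves two questions. Is the pooled count $N$ the right quantity when the levels differ? What happens as the depth grows?

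For $M$ levels and a proximable penalty, \cite{zx} prove the bound $\cO(N+M^4L\sqrt{\max_iN_i}\,\epsilon^{-2})$, with $\Delta$ suppressed. See also \cite{yuan} for $M=2$. We know of no better dependence on the depth for this problem, and of no matching lower bound.

For $M=1$, the rate $\sqrt N\epsilon^{-2}$ is optimal under mean-squared smoothness \cite{fang,zhougu}. The nested literature makes the stronger assumption that every component is smooth. Under that assumption, with a common smoothness constant, the lower bound $\Omega(\sqrt NL\Delta\epsilon^{-2})$ was recently proved by \cite{peng}. This is the closest earlier lower bound. With unequal constants, importance sampling gives the leading term $\sqrt NL\Delta\epsilon^{-2}$, where $L$ is their average \cite{horvath,tyurin}.

We use the zero-chain method, with random directions and a bounded change of variables, from \cite{carmon}; see also \cite{ws}. Our upper bound uses the ADMM potential argument found in \cite{huang,wang}, and a variant of the over-corrected block update of \cite{msvr}. Jacobians stored at an anchor point were used to predict inner values in \cite{zxpl}.

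\section{Contribution}
We attach a weight $w_j$ to each component, defined in \eqref{weights}, so that $L=\sum_jw_j$. We prove that the optimal coefficient of $\Delta\epsilon^{-2}$ is
\[
W=\Bigl(\sum_jw_j^{2/3}\Bigr)^{3/2}
\]
up to constant factors. By H\"older's inequality $W\le\sqrt NL$, with equality exactly when all weights agree. So the pooled leading term is attainable at every depth with no extra factor in $M$. It is optimal for equal weights, and it can be far from optimal otherwise.

\begin{itemize}
\item \emph{Two levels.} With the Lipschitz constants $\ell_i$ and smoothness constants $L_i$ of \cite{wang},
\[
W=\Theta\bigl(\sqrt{N_1}\,\ell_2L_1+\sqrt{N_2}\,\ell_1^2L_2\bigr).
\]
The pooled coefficient is of order $(\sqrt{N_1}+\sqrt{N_2})(\ell_2L_1+\ell_1^2L_2)$. Its two cross terms can be removed, and the other two cannot.
\item \emph{Many levels.} If $N_i=n$ and $\ell_i=L_i=\Delta=1$, the complexity is $\Theta(M^{3/2}\sqrt n\,\epsilon^{-2})$ for all $\epsilon\le c_0/(Mn)$, where $c_0$ is an absolute constant. For $n=1$, this beats the $\cO(M^2\epsilon^{-2})$ layer evaluations of gradient descent with backpropagation by a factor $\sqrt M$.
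\item \emph{One level.} To our knowledge both bounds are new even here. For $w_j=j^{-3/2}$ we get $W=\Theta(\log^{3/2}N)$. Importance sampling gives a coefficient of order $\sqrt N$. Applying \cite{peng} to a subcollection of the components gives only a constant.
\end{itemize}
The main new tool is a \emph{quorum} construction. It forces an algorithm to revisit the components on many time scales at once, one scale for each component.

\section{Assumptions and Notations}
Vector norms are Euclidean and matrix norms are operator norms. A map is $L$-smooth if its derivative is $L$-Lipschitz. We assume:
\begin{enumerate}
\item Each $f_{i,a}:\bR^{d_{i-1}}\to\bR^{d_i}$ is $\ell_i$-Lipschitz and $L_{i,a}$-smooth, where $\ell_i,L_{i,a}>0$ and $d_M=1$.
\item The penalty $r$ is proper, closed and convex.
\item $A$ has full row rank. We put $\sigma=\lambda_{\min}(AA^T)$.
\item We are given a feasible pair $(x^0,y^0)$ whose objective is within $\Delta$ of the infimum $F^*$ of \eqref{problem}.
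\end{enumerate}
Components are indexed by $j=(i,a)$. A \emph{call} to component $j$ returns its value and Jacobian at any chosen point, at a price $\gamma_j>0$. Everything else is free. Sample complexity corresponds to $\gamma_j=1$, and the count $2N_1+N_2$ corresponds to price $2$ on the inner level. An algorithm may be randomized and adaptive. It knows $A,B,c,r$ and all the constants, and it must work in every dimension.

Let $\ell=\prod_i\ell_i$, $\ell_{<i}=\prod_{k<i}\ell_k$ and $\ell_{>i}=\prod_{k>i}\ell_k$. Define
\begin{equation}\label{weights}
w_{i,a}=\frac{L_{i,a}}{N_i}\,\ell_{<i}^2\,\ell_{>i},\qquad
\Lambda_i=\sum_aw_{i,a},\qquad L=\sum_i\Lambda_i,\qquad
W=\Bigl(\sum_j(\gamma_jw_j)^{2/3}\Bigr)^{3/2}.
\end{equation}
Two further quantities affect only the range of $\epsilon$ and a lower-order term:
\[
\kappa=\frac1L\sum_iN_i\max_aw_{i,a}\ge1,\qquad
\Gamma=\Bigl(\sum_{k<i}\Lambda_k\Lambda_i\Bigr)^{1/2}\le L .
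\]
We have $\kappa=1$ if $L_{i,a}$ does not depend on $a$, and $\Gamma=0$ if $M=1$.

Replacing $f_{i,a}(u)$ by $f_{i,a}(\ell_{<i}u)/(\ell_{<i}\ell_i)$ is reversible and preserves the oracle. We may therefore work in the \emph{normal form}
\begin{equation}\label{normal}
F=\ell\cdot f_M\circ\dots\circ f_1,\qquad
f_{i,a}\text{ is $1$-Lipschitz and $(N_iw_{i,a}/\ell)$-smooth.}
\end{equation}
In this form $f_i\circ\dots\circ f_1$ is $(\Lambda_1+\dots+\Lambda_i)/\ell$-smooth, so $F$ is $L$-smooth. The letter $C$ denotes absolute constants that may change from line to line.

\begin{definition}
A random triple $(x,y,z)$ is $\epsilon$-stationary if $\bE\,\cR(x,y,z)\le\epsilon^2$, where
\[
\cR(x,y,z)=\|\nabla F(x)-A^Tz\|^2+\dist(B^Tz,\partial r(y))^2+\|Ax+By-c\|^2 .
\]
\end{definition}
This is the criterion of \cite{wang}, up to a factor $\sqrt3$ in $\epsilon$.

\section{Main Result}
\begin{theorem}[Optimal sampling complexity]\label{main}
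Fix the parameters above with $L\ge1$, and consider the instances with $\|A\|,\|B\|,1/\sigma\le\bar C$ for some $\bar C\ge1$. The following hold for all sufficiently small $\epsilon$, with implied constants that depend only on $\bar C$.
\begin{enumerate}
\item[(i)] The least worst-case expected cost of finding an $\epsilon$-stationary point is $\Theta(W\Delta\epsilon^{-2})$.
\item[(ii)] Suppose that positive budgets $Q_j$ satisfy
\begin{equation}\label{budget}
\Bigl(\sum_j\frac{w_j^2}{Q_j^2}\Bigr)^{1/2}\le\frac{\epsilon^2}{\Delta}.
\end{equation}
Then an $\epsilon$-stationary point can be found with $\cO(Q_j)$ expected calls to each component $j$. Conversely, if $Q_j$ expected calls to each component $j$ suffice on every instance, then \eqref{budget} holds up to an absolute constant factor.
\end{enumerate}
\end{theorem}
\begin{proof}
We use Theorems~\ref{lower} and~\ref{upper}, which close the next two sections and give explicit ranges of $\epsilon$. The lower bound in (i) is Theorem~\ref{lower}.

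Condition \eqref{budget} implies $Q_j\ge w_j\Delta\epsilon^{-2}$. For small $\epsilon$ this dominates the other terms in Theorem~\ref{upper}, which proves the first half of (ii). The budgets $Q_j=\Delta\epsilon^{-2}(Ww_j^2/\gamma_j)^{1/3}$ satisfy \eqref{budget} with equality, and $\sum_j\gamma_jQ_j=W\Delta\epsilon^{-2}$. This proves the upper bound in (i).

For the converse in (ii), put $S=\sum_jw_j^2/Q_j^2$ and choose the prices $\gamma_j=w_j^2/Q_j^3$. The expected cost is then at most $S$, and $W=S^{3/2}$. The range of $\epsilon$ in Theorem~\ref{lower} does not depend on the prices, so $S\ge c_0S^{3/2}\Delta\epsilon^{-2}$.
\end{proof}

\section{Quorum Construction}
The hard instance has a public clock $t$, a hidden chain of length $T$, and hidden \emph{keys}. Only component $j$ can reveal its own keys. Each of them has voting weight $\pi_j$ and is valid for about $1/p_j$ units of clock time. The chain advances only when valid keys of total weight above $1/4$ are presented.

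A missing key contributes about $\sqrt{\pi_j}$ to the gradient, in its own direction. So a point without a quorum has a gradient of constant size. Replacing a force of size $\sqrt{\pi_j}$ every $1/p_j$ units of time uses curvature $\sqrt{\pi_j}\,p_j$ in component $j$. Balancing this against the prices gives the exponent $2/3$.

\begin{lemma}[Choice of the rates]\label{rates}
Let $\omega_j=w_j/L$. There are $p_j\in(0,1]$ such that, with $P=\sum_j\gamma_jp_j$ and $\pi_j=\gamma_jp_j/P$,
\[
P\ge\frac{3W}{8L},\qquad \sqrt{\pi_j}\,p_j\le\omega_j .
\]
\end{lemma}
\begin{proof}
Let $\tilde p_j=(Ww_j^2/\gamma_j)^{1/3}/(2L)$ and $p_j=\min\{1,\tilde p_j\}$. Then $\sum_j\gamma_j\tilde p_j=W/(2L)$ and $\gamma_j\tilde p_j^3=\omega_j^2W/(8L)$. The indices with $\tilde p_j>1$ contribute at most $\sum_j\gamma_j\tilde p_j^3\le W/(8L)$ to the first sum. Hence $P\ge3W/(8L)$, and $\pi_jp_j^2\le\gamma_j\tilde p_j^3/P\le\omega_j^2$.
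\end{proof}

Fix a nondecreasing $C^\infty$ function $\varsigma$ that is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For the clock we use
\[
\phi(t)=\varsigma(t+1)-\varsigma(t),\quad
\chi(t)=\phi(t)+\phi(t-1),\quad
\zeta(t)=\int_{-\infty}^t\phi,\quad
V(t)=\int_0^t(2\varsigma-1).
\]
The function $\phi\ge0$ is supported in $[-1,1]$, and its integer translates sum to $1$. The function $\chi\in[0,1]$ is supported in $[-1,2]$ and equals $1$ on $[0,1]$. Also $0\le\zeta\le1$ and $V\ge-1$. For the hidden coordinates we use
\[
\psi(s)=\varsigma(2|s|-1),\qquad
\eta(s)=\int_0^s\varsigma(2-|v|)\,dv,\qquad
\nu(s)=\int_0^s\varsigma(4|v|-1)\,\varsigma(2-|v|)\,dv .
\]
All three are bounded by $2$ in absolute value and have derivative zero for $|s|\ge2$. Moreover:
\begin{itemize}
\item $\psi\in[0,1]$, with $\psi=0$ for $|s|\le1/2$ and $\psi=1$ for $|s|\ge1$;
\item $\eta'\ge0$, and $\eta(s)=s$ for $|s|\le1$;
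\item $\nu'\ge0$, with $\nu=0$ for $|s|\le1/4$ and $\nu'=1$ for $1/2\le|s|\le1$.
\end{itemize}

Let $T\ge1$ be an integer. The variables are $t\in\bR$, the chain $s\in\bR^T$, and the keys $u_{j,e}$ for all components $j$ and $e=0,\dots,T$. Put $s_0=1$ and $\phi_{j,e}=\phi(p_jt-e)$, and define
\begin{gather*}
\alpha(t,u)=\sum_{j,e}\pi_j\phi_{j,e}\,\psi\Bigl(\frac{u_{j,e}}{\sqrt{\pi_j}}\Bigr),\qquad
U(t,u)=\sum_{j,e}\pi_j\phi_{j,e}\,\eta\Bigl(\frac{u_{j,e}}{\sqrt{\pi_j}}\Bigr),\\
E(t,s)=\sum_{k=0}^{T-1}\chi(t-k)\bigl[\psi(s_k)\eta(s_{k+1})+\eta(s_k)\psi(s_{k+1})\bigr].
\end{gather*}
Here $\alpha$ counts the votes, $U$ pushes on missing keys, and $E$ links neighboring chain coordinates. With absolute constants $a_1,a_2,a_3>0$ chosen below, let
\begin{equation}\label{Psi}
\Psi(t,s,u)=-\psi(2\alpha)E-a_1U
+a_2\Bigl[V(t)-2\sum_{k=1}^T\zeta(t-k)\psi(s_k)\Bigr]
-a_3\sum_{k=1}^T\nu(s_k).
\end{equation}

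\begin{lemma}[Bound on the gradient]\label{gradient}
The constants $a_1,a_2,a_3$ can be chosen so that the following hold.
\begin{enumerate}
\item[(a)] $\Psi$ is $C$-smooth, $\Psi(0)-\inf\Psi\le CT$, and $|\partial_t\Psi|,\ |\partial_{s_k}\Psi|,\ \|\nabla_u\Psi\|\le C$. Locally, $\Psi$ does not depend on any coordinate of $s$ or $u$ that exceeds $2$ in absolute value.
\item[(b)] If $|s_T|\le1/2$, then $|\partial_t\Psi|\ge1$, or $\|\nabla_u\Psi\|\ge1$, or $|\partial_{s_k}\Psi|\ge1$ for some $k$ with $|t-k|\le1$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) For each $j$ and $t$, at most two indices $e$ contribute to $\alpha$, $U$ or their derivatives. Recall that $\sum_j\pi_j=1$ and $p_j\le1$. For both $\alpha$ and $U$, the value and the derivatives $\partial_t,\partial_t^2$ are at most $C\sum_j\pi_j$ in absolute value. So are the squared norms of $\nabla_u$ and $\partial_t\nabla_u$. The Hessian in $u$ is diagonal with bounded entries.

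At most three terms of $E$ contribute at any $t$, and $|E|\le8$. So $\alpha$, $U$ and $E$ have bounded values, gradients and Hessians. The last two terms of \eqref{Psi} have bounded first partial derivatives. Their Hessian has bounded entries and is diagonal apart from at most four entries. Their sum is at least $-CT$ everywhere and at most $C$ at the origin. The last claim holds because $\pi_j\le1$.

(b) Write $\|\psi'\|_\infty$ for $\sup|\psi'|$. Take $a_1=3+16\|\psi'\|_\infty^2$. If $|u_{j,e}|\le\sqrt{\pi_j}$, then
\begin{equation}\label{keyforce}
-\partial_{u_{j,e}}\Psi=\sqrt{\pi_j}\,\phi_{j,e}
\bigl[a_1+2\psi'(2\alpha)E\,\psi'(u_{j,e}/\sqrt{\pi_j})\bigr]\ge3\sqrt{\pi_j}\,\phi_{j,e}.
\end{equation}

Next choose $a_2$ so that $|\partial_t(\psi(2\alpha)E+a_1U)|\le a_2-1$. Put $b_k=1$ for $k\le0$, $b_k=\psi(s_k)$ for $1\le k\le T$, and $b_k=0$ for $k>T$. Since $\sum_{k\ge1}\phi(t-k)=\varsigma(t)$,
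\begin{equation}\label{clockforce}
\Bigl|\partial_t\Psi-a_2\sum_{k\in\mathbf Z}\phi(t-k)(1-2b_k)\Bigr|\le a_2-1 .
\end{equation}

Finally take $a_3=1+(2a_2+4)\|\psi'\|_\infty$. For $1\le k\le T$,
\begin{equation}\label{chainforce}
-\partial_{s_k}\Psi\ge a_3\nu'(s_k)-(2a_2+4)|\psi'(s_k)|
+\eta'(s_k)\psi(2\alpha)\bigl[\chi(t-k+1)b_{k-1}+\chi(t-k)b_{k+1}\bigr].
\end{equation}

Let $|s_T|\le1/2$, so that $b_T=0$, and let $n=\lfloor t\rfloor$. If $0<b_k<1$ for some $k\in\{n,n+1\}$, then $1/2<|s_k|<1$, and \eqref{chainforce} gives $-\partial_{s_k}\Psi\ge1$. If $b_n=b_{n+1}\in\{0,1\}$, then \eqref{clockforce} gives $|\partial_t\Psi|\ge1$.

In the remaining case $\{b_n,b_{n+1}\}=\{0,1\}$, which forces $0\le n\le T-1$. Suppose first that $\alpha\ge1/2$, and let $k\in\{n,n+1\}$ have $b_k=0$. Then $\psi'(s_k)=0$ and $\eta'(s_k)=\psi(2\alpha)=\chi(t-n)=1$. So \eqref{chainforce} gives $-\partial_{s_k}\Psi\ge1$.

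Suppose instead that $\alpha<1/2$. Let $I$ be the set of keys with $\phi_{j,e}>0$ and $|u_{j,e}|\le\sqrt{\pi_j}$. Since $t\in[0,T]$, we have $\sum_{j,e}\pi_j\phi_{j,e}=1$, and hence $\sum_I\pi_j\phi_{j,e}\ge1-\alpha>1/2$. Also $\sum_I\pi_j\le2$. The Cauchy--Schwarz inequality gives $\sum_I\pi_j\phi_{j,e}^2\ge1/8$. By \eqref{keyforce}, $\|\nabla_u\Psi\|^2\ge9/8$.
\end{proof}

The Lipschitz constant of $\Psi$ is of order $\sqrt T$. Using $\Psi$ directly would restrict the lower bound to $L\Delta=\cO(\ell^2)$, which excludes deep compositions with unit constants. We therefore stretch the chain coordinates that are far from the clock. Put $R=T^{1/4}$ and
\[
\varrho_k(t)=1+R\,\varsigma\Bigl(\frac{|t-k|-1}{R^2}\Bigr),\qquad
s_k=\frac{\xi_k}{\varrho_k(t)},\qquad \Phi(t,\xi,u)=\Psi(t,s,u).
\]
We call the coordinates of $\xi$ and $u$ \emph{hidden}.

\begin{lemma}[Bound on the Lipschitz constant]\label{stretch}
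The function $\Phi$ is $C$-smooth and $CR$-Lipschitz, and $\Phi(0)-\inf\Phi\le CT$. Its partial derivative vanishes in every hidden coordinate that exceeds $4R$ in absolute value. There is an absolute $c_1\in(0,1]$ such that $\|\nabla\Phi\|\ge c_1$ whenever $|\xi_T|\le1/2$.
\end{lemma}
\begin{proof}
All but $CR^2$ indices $k$ have $\varrho_k=1+R$ and $\varrho_k'=\varrho_k''=0$. For the others, $|\varrho_k'|\le C/R$ and $|\varrho_k''|\le C/R^3$. Therefore
\begin{equation}\label{sums}
\sum_k(\varrho_k')^2\le C,\qquad\sum_k|\varrho_k''|\le C,\qquad
\sum_{k=1}^T\varrho_k^{-2}\le CR^2+T/R^2\le CR^2 .
\end{equation}
By Lemma~\ref{gradient}(a), only indices with $|s_k|\le2$ contribute to derivatives of $\Phi$. For these indices $|\xi_k|\le4R$. The chain rule gives
\[
\partial_{\xi_k}\Phi=\varrho_k^{-1}\partial_{s_k}\Psi,\qquad
\partial_t\Phi=\partial_t\Psi-\sum_k\varrho_k's_k\,\partial_{\xi_k}\Phi .
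\]
By \eqref{sums}, $\|\nabla_\xi\Phi\|\le CR$ and $|\partial_t\Phi-\partial_t\Psi|\le C\|\nabla_\xi\Phi\|$. This proves the Lipschitz bound, and it shows that $|\partial_t\Psi|\le C\|\nabla\Phi\|$. Since $\varrho_k=1$ for $|t-k|\le1$, each alternative in Lemma~\ref{gradient}(b) gives $\|\nabla\Phi\|\ge c_1$.

For smoothness, consider again the indices with $|s_k|\le2$. On these, the map $(t,\xi)\mapsto s$ has Jacobian norm at most $C$ by \eqref{sums}. The remaining part of the Hessian of $\Phi$ is $\sum_k\partial_{s_k}\Psi\,\nabla^2s_k$, where
\[
|\partial_t^2s_k|\le4(\varrho_k')^2+2|\varrho_k''|,\qquad
|\partial_t\partial_{\xi_k}s_k|\le|\varrho_k'|,\qquad\partial_{\xi_k}^2s_k=0 .
\]
Its norm is at most $C$, again by \eqref{sums}. The gap bound is inherited from $\Psi$.
\end{proof}

We now divide $\Phi$ among the components. Let
\[
g_j(t,u)=-a_1\frac{\sqrt{\pi_j}}{p_j}\sum_e\phi(p_jt-e)\,\eta(p_ju_{j,e}),\qquad
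h_j=g_j+\omega_j\Bigl(\Phi-\sum_{j'}g_{j'}\Bigr).
\]
Then $\sum_jh_j=\Phi$. The function $g_j$ is $\sqrt{\pi_j}/p_j$ times a $C$-Lipschitz, $C$-smooth function of $(p_jt,p_ju)$. So it is $C\sqrt{\pi_j}$-Lipschitz and, by Lemma~\ref{rates}, $C\omega_j$-smooth. Since $\sum_j\sqrt{\pi_j}\le\sqrt N$,
\begin{equation}\label{hbounds}
h_j\text{ is $C\omega_j$-smooth and $C\bigl(1+\omega_j(R+\sqrt N)\bigr)$-Lipschitz.}
\end{equation}

Consider a sequence of calls to the functions $h_j$, at prices $\gamma_j$. We maintain a set $\cK$ of \emph{exposed} coordinates, initially empty. It always consists of some keys and an initial segment $\xi_1,\dots,\xi_n$ of the chain. Define
\[
\vote_k(\cK)=\sum_{u_{j,e}\in\cK,\ |p_jk-e|\le3}\pi_j .
\]
A call to $h_j$ at clock value $t$ enlarges $\cK$ to a set $\cK^+$ as follows. It adds the keys $u_{j,e}$ with $|p_jt-e|\le1$. It also adds $\xi_{n+1}$ if $n<T$ and $\vote_n(\cK)>1/4$.

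Let $\tau=\frac14\min_j\sqrt{\pi_j}$. A point \emph{respects} $\cK$ if all its hidden coordinates outside $\cK$ are less than $\tau$ in absolute value.

\begin{lemma}[Bound on the progress]\label{progress}
\begin{enumerate}
\item[(a)] If the point of a call respects $\cK$, then near that point $h_j$ is unchanged when the hidden coordinates outside $\cK^+$ are set to zero.
\item[(b)] Calls of total cost at most $TP/84$ do not expose $\xi_T$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The points that respect $\cK$ form an open set. On this set, an unexposed key $u_{j',e}$ contributes nothing to $\alpha$. Its terms in $-a_1U$ and in $g_{j'}$ both equal $-a_1\sqrt{\pi_{j'}}\phi_{j',e}u_{j',e}$. So $\Phi-\sum_{j'}g_{j'}$ does not depend on it. Near the given clock value, $g_j$ involves only keys in $\cK^+$.

For $k>n$ we have $|s_k|<1/4$, so $\psi(s_k)=\nu(s_k)=0$. The only remaining term with an unexposed chain coordinate is
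\[
-\psi(2\alpha)\,\chi(t-n)\,\psi(s_n)\,\eta(s_{n+1}).
\]
If $\chi(t-n)\ne0$ and $\phi_{j',e}\ne0$, then $|p_{j'}n-e|\le3$. Hence $\alpha\le\vote_n(\cK)$ wherever $\chi(t-n)\ne0$. So this term vanishes identically unless $\vote_n(\cK)>1/4$, and in that case $\xi_{n+1}\in\cK^+$.

(b) A key of component $j$ is counted in $\vote_k$ for at most $6/p_j+1\le7/p_j$ integers $k$. A call exposes at most three keys. So a call to $h_j$ increases $\sum_{k=0}^{T-1}\vote_k(\cK)$ by at most $21\pi_j/p_j=21\gamma_j/P$. If $\xi_T$ is exposed, each of these $T$ votes exceeds $1/4$, and the cost exceeds $TP/84$.
\end{proof}

\begin{lemma}[Arbitrary randomized algorithms]\label{lift}
There is a random family of functions $\hat h_j$ on a Euclidean space with the following properties. Every realization satisfies \eqref{hbounds}, and $\hat\Phi=\sum_j\hat h_j$ satisfies $\hat\Phi(0)-\inf\hat\Phi\le CT$. With probability at least $3/4$, any given algorithm that calls the $\hat h_j$ either spends more than $TP/84$ or returns a point with $\|\nabla\hat\Phi\|\ge c_1/2$.
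\end{lemma}
\begin{proof}
Index the hidden coordinates by $q=1,\dots,d$. Draw independent uniform unit vectors $\theta_q\in\bR^D$. For $X\in(\bR^D)^d$ and a large radius $R_0$, put
\[
\vartheta(X)=\varsigma(2-\|X\|/R_0)X,\qquad Y_q(X)=\langle\theta_q,\vartheta(X)_q\rangle,\qquad
\hat h_j(t,X)=h_j(t,Y(X))+\omega_ja_4R\sqrt{R_0^2+\|X\|^2}.
\]
The map $\vartheta$ is the identity for $\|X\|\le R_0$. It is bounded by $2R_0$, $C$-Lipschitz and $(C/R_0)$-smooth, uniformly in $D$. Choose the absolute constant $a_4$ so that
\[
\|\nabla\hat\Phi\|\ge a_4R/\sqrt2-CR\ge1\qquad\text{for }\|X\|\ge R_0 .
\]
For large $R_0$, independent of $D$, the bounds \eqref{hbounds} persist with a larger absolute constant. The gap bound persists because the added term is smallest at $X=0$.

For $\|X\|<R_0$ we have $\partial_t\hat\Phi=\partial_t\Phi$. The derivative of $\hat\Phi$ along $\theta_q$ in block $q$ is $\partial_q\Phi+\lambda Y_q$, where $0\le\lambda\le a_4R/R_0$. Keeping only the indices with $|Y_q|\le4R$, Lemma~\ref{stretch} gives
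\[
\|\nabla\hat\Phi\|\ge\|\nabla\Phi\|-4a_4R^2\sqrt d/R_0 .
\]
We fix $R_0$ so large that $\|\nabla\hat\Phi\|\ge c_1/2$ whenever the $\xi_T$-coordinate of $Y(X)$ is at most $1/2$ in absolute value.

Now run the algorithm against a simulated oracle. At each call, this oracle updates $\cK$ to $\cK^+$ and answers with $\theta_q$ replaced by $0$ for all $q\notin\cK^+$. Stop before any call that would bring the cost above $TP/84$. The number of calls is then bounded independently of $D$.

The simulation reads only exposed vectors. Conditionally on its past, the other $\theta_q$ are therefore independent and uniform. So each query point, and the output point, satisfies $\bE\sum_{q\notin\cK}Y_q^2\le4R_0^2/D$. By Markov's inequality and a union bound, for large $D$ all the points $(t,Y(X))$ respect the current $\cK$ with probability at least $3/4$.

On that event, Lemma~\ref{progress}(a) shows by induction that the simulated and true runs coincide until the stop. If the algorithm finishes within the budget, then $\xi_T$ is unexposed by Lemma~\ref{progress}(b). Its output therefore has $\|\nabla\hat\Phi\|\ge c_1/2$.
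\end{proof}

\begin{theorem}[Total sampling complexity, lower bound]\label{lower}
There is an absolute constant $c_0>0$ with the following property. Let the depth, the numbers $N_i$, the constants and the prices be arbitrary, and let
\begin{equation}\label{range}
\epsilon\le c_0\min\Bigl\{\sqrt{L\Delta},\ \frac{\ell}{\kappa N},\ \frac{\ell^2}{\kappa^2\sqrt{L\Delta}}\Bigr\}.
\end{equation}
Suppose an algorithm returns an $\epsilon$-stationary point on every instance with $A=-B=I$, $c=0$ and $r=0$. Then its expected cost is at least $c_0W\Delta\epsilon^{-2}$ on one of them.
\end{theorem}
\begin{proof}
\emph{Scaling.} Put $\epsilon'=18\epsilon/c_1$ and $\tilde h_j(x)=\epsilon'\lambda\,\hat h_j(x/\lambda)$. Here $\lambda=C\epsilon'/L$, with $C$ so large that $\tilde h_j$ is $(w_j/3)$-smooth. The gap of $\sum_j\tilde h_j$ at $0$ is at most $C_1T\epsilon^2/L$ for an absolute $C_1\ge1$. Take $T=\lfloor L\Delta/(C_1\epsilon^2)\rfloor$, which is at least $1$ by \eqref{range}.

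By \eqref{hbounds}, $\tilde h_j$ is $G_j$-Lipschitz with $G_j=C\epsilon(1+\omega_j(R+\sqrt N))$. Let $\mu_i=N_i\max_aG_{i,a}/\ell$. Since $R\le(L\Delta)^{1/4}\epsilon^{-1/2}$, condition \eqref{range} with small $c_0$ gives
\[
\sum_i\mu_i\le C\epsilon\kappa(N+R)/\ell\le1 .
\]
Hence the numbers $\lambda_i=\prod_{k\le i}(1+\mu_k)^{-1}$, with $\lambda_0=1$, lie in $[1/3,1]$.

\emph{Nesting.} The levels pass $x$ along and accumulate the sum in one more coordinate. In the normal form \eqref{normal}, let
\[
f_{i,a}(x,v)=\frac1{1+\mu_i}\Bigl(x,\ v+\frac{N_i\lambda_{i-1}}{\ell}\,\tilde h_{i,a}(x/\lambda_{i-1})\Bigr),\qquad v\in\bR .
\]
At level $1$ we fix the input $v=0$, and at level $M$ we output only the last coordinate. The Jacobian of the expression in parentheses is the identity plus a matrix of norm at most $\mu_i$. So $f_{i,a}$ is $1$-Lipschitz. Its smoothness constant is at most $N_iw_{i,a}/(3\ell\lambda_{i-1})\le N_iw_{i,a}/\ell$.

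By induction, the state after level $i$ is $\lambda_i\bigl(x,\ \ell^{-1}\sum_{k\le i}\sum_a\tilde h_{k,a}(x)\bigr)$. Therefore
\[
F(x)=\lambda_M\,\epsilon'\lambda\,\hat\Phi(x/\lambda).
\]
With $x^0=y^0=0$, all the assumptions hold. A call to $f_j$ at any point can be answered by one call to $\hat h_j$.

\emph{Conclusion.} Suppose the expected cost is at most $TP/336$ on every instance. On the random instance, the cost is at most $TP/84$ with probability at least $3/4$. By Lemma~\ref{lift}, with probability at least $1/2$ the output satisfies $\|\nabla F(x)\|\ge\epsilon'c_1/6=3\epsilon$. On these instances
\[
\cR(x,y,z)\ge\|\nabla F(x)-z\|^2+\|z\|^2\ge\tfrac12\|\nabla F(x)\|^2 .
\]
So $\bE\,\cR\ge9\epsilon^2/4$, a contradiction. Finally, $TP/336\ge c_0W\Delta\epsilon^{-2}$ by Lemma~\ref{rates}.
\end{proof}

\begin{remark}
Only one row of each Jacobian varies, so the theorem also holds when smoothness is measured in the Frobenius norm. If $L_{i,a}$ does not depend on $a$, then two components of the same level differ by a bounded function. The instance then also has the bounded variances assumed in \cite{wang}.
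\end{remark}

\section{Flattened SARAH/SPIDER Estimator}
To match the lower bound, a typical iteration must be able to skip most of the levels. We achieve this by replacing the composition, near an anchor $\bar x$, with an ordinary sum of $N$ functions.

We use the normal form \eqref{normal}. A \emph{full pass} at $\bar x$ calls each component once. It computes $\bar u_0=\bar x$, $\bar u_i=f_i(\bar u_{i-1})$ and $\bar J_i=f_i'(\bar u_{i-1})$. Write $\bar J_{<i}=\bar J_{i-1}\cdots\bar J_1$ and $\bar J_{>i}=\bar J_M\cdots\bar J_{i+1}$, and define the scalar functions
\[
\varphi_{i,a}(x)=\frac{\ell}{N_i}\,\bar J_{>i}\,f_{i,a}\bigl(\bar u_{i-1}+\bar J_{<i}(x-\bar x)\bigr).
\]
Each $\varphi_j$ is $w_j$-smooth, and its gradient costs one call to component $j$. The full pass itself yields $\nabla F(\bar x)$ and every $\nabla\varphi_j(\bar x)$.

\begin{lemma}[Flattening error]\label{flat}
For all $x$,
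\[
\Bigl\|\nabla F(x)-\sum_j\nabla\varphi_j(x)+(M-1)\nabla F(\bar x)\Bigr\|\le\frac{3\Gamma^2}{2\ell}\|x-\bar x\|^2 .
\]
\end{lemma}
\begin{proof}
Let $J_i$ and $J_{<i}$ be the corresponding matrices at $x$, and let $\hat J_i=f_i'(\bar u_{i-1}+\bar J_{<i}(x-\bar x))$. Telescoping and the definition of $\varphi_j$ give
\[
F'(x)-F'(\bar x)=\ell\sum_i\bar J_{>i}(J_i-\bar J_i)J_{<i},\qquad
\sum_j\varphi_j'(x)-MF'(\bar x)=\ell\sum_i\bar J_{>i}(\hat J_i-\bar J_i)\bar J_{<i}.
\]
The norm of their difference is at most $\ell\sum_i\bigl(\|J_i-\bar J_i\|\,\|J_{<i}-\bar J_{<i}\|+\|J_i-\hat J_i\|\bigr)$.

Put $h=\|x-\bar x\|$ and $\Lambda_{<i}=\sum_{k<i}\Lambda_k$. The map $f_{i-1}\circ\dots\circ f_1$ is $1$-Lipschitz and $(\Lambda_{<i}/\ell)$-smooth, and $f_i$ is $(\Lambda_i/\ell)$-smooth. Hence
\[
\|J_i-\bar J_i\|\le\frac{\Lambda_ih}{\ell},\qquad
\|J_{<i}-\bar J_{<i}\|\le\frac{\Lambda_{<i}h}{\ell},\qquad
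\|J_i-\hat J_i\|\le\frac{\Lambda_i}{\ell}\cdot\frac{\Lambda_{<i}h^2}{2\ell}.
\]
Summing over $i$ proves the claim.
\end{proof}

The augmented Lagrangian is
\[
\cL_\rho(x,y,z)=F(x)+r(y)-\langle z,Ax+By-c\rangle+\frac\rho2\|Ax+By-c\|^2 .
\]
We set
\[
\beta=150L,\qquad\rho=\frac{60\beta^2}{\sigma L},\qquad
H=\rho\bigl((1+\|B\|^2)I-B^TB\bigr)\succeq\rho I,\qquad A^+=A^T(AA^T)^{-1}.
\]
With this $H$, the $y$-step below splits into proximal maps of $r_1,\dots,r_m$. The $x$-step is a linear system.

\medskip
\begin{algorithm}[H]
\SetAlgoLined
\textbf{Input:} $(x^0,y^0)$, rates $p_j\in(0,1]$, tolerance $\bar\epsilon$, horizon $K$. Set $z^0=(A^+)^T\nabla F(x^0)$\;
\For{$k=0$ \KwTo $K-1$}{
\eIf{$k=0$ or $3\Gamma^2\|x^k-\bar x\|^2>2\ell\bar\epsilon$}{
Set $\bar x=x^k$, make a full pass, and set $v_j^k=\nabla\varphi_j(x^k)$ for all $j$\;
}{
Select each $j$ independently with probability $p_j$\;
For selected $j$, set $v_j^k=\nabla\varphi_j(x^{k-1})+\bigl(\nabla\varphi_j(x^k)-\nabla\varphi_j(x^{k-1})\bigr)/p_j$\;
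For the other $j$, set $v_j^k=v_j^{k-1}$\;
}
$v^k=\sum_jv_j^k-(M-1)\nabla F(\bar x)$\;
$y^{k+1}=\argmin_y\ \cL_\rho(x^k,y,z^k)+\frac12\|y-y^k\|_H^2$\;
$x^{k+1}=\argmin_x\ \langle v^k-A^Tz^k,x\rangle+\frac\beta2\|x-x^k\|^2+\frac\rho2\|Ax+By^{k+1}-c\|^2$\;
$z^{k+1}=z^k-\rho(Ax^{k+1}+By^{k+1}-c)$\;
}
\textbf{Output:} $(x^k,y^k,z^k)$ for a uniform $k\in\{1,\dots,K\}$.
\caption{Nested ADMM with the flattened estimator}\label{alg}
\end{algorithm}
\medskip

Write $S_x=\sum_{k<K}\bE\|x^{k+1}-x^k\|^2$, and define $S_y$ and $S_z$ in the same way. Let $S_v=\sum_{k<K}\bE\|v^k-\nabla F(x^k)\|^2$. These sums are finite, since the algorithm has finitely many outcomes.

\begin{lemma}[Bound on the estimator]\label{variance}
If $\sum_j(w_j/p_j)^2\le2L^2$, then $S_v\le72L^2S_x+2K\bar\epsilon^2$.
\end{lemma}
\begin{proof}
Let $e_j^k=v_j^k-\nabla\varphi_j(x^k)$. These errors decay at different rates, and they are reset at times that depend on them. To handle both effects we use the potential
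\[
\cV^k=\sum_{n\ge0}\Bigl\|\sum_j(1-p_j)^ne_j^k\Bigr\|^2+\sum_j\frac4{p_j}\|e_j^k\|^2,
\]
with $0^0=1$. Let $\bE_k$ condition on the history through iteration $k$, which determines $x^{k+1}$. We claim that
\begin{equation}\label{potential}
\bE_k\cV^{k+1}\le\cV^k-\Bigl\|\sum_je_j^k\Bigr\|^2+36L^2\|x^{k+1}-x^k\|^2 .
\end{equation}
If iteration $k+1$ makes a full pass, then $\cV^{k+1}=0$ and the claim holds.

Otherwise let $d_j=\nabla\varphi_j(x^{k+1})-\nabla\varphi_j(x^k)$. The error $e_j^{k+1}$ equals $(1/p_j-1)d_j$ with probability $p_j$, and $e_j^k-d_j$ otherwise. These errors are conditionally independent, with means $(1-p_j)e_j^k$ and variances
\[
p_j(1-p_j)\|d_j/p_j-e_j^k\|^2\le2\|d_j\|^2/p_j+2p_j\|e_j^k\|^2 .
\]
Since $\sum_n(1-p_j)^{2n}\le1/p_j$, the expected change in the first part of the potential is at most
\[
-\Bigl\|\sum_je_j^k\Bigr\|^2+\sum_j\bigl(2\|d_j\|^2/p_j^2+2\|e_j^k\|^2\bigr).
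\]
The inequality $\|e-d\|^2\le(1+p/2)\|e\|^2+(1+2/p)\|d\|^2$ gives
\[
\bE_k\|e_j^{k+1}\|^2\le(1-p_j/2)\|e_j^k\|^2+4\|d_j\|^2/p_j .
\]
So the expected change in the second part is at most $\sum_j(16\|d_j\|^2/p_j^2-2\|e_j^k\|^2)$. Adding the two and using $\|d_j\|\le w_j\|x^{k+1}-x^k\|$ proves \eqref{potential}.

Define $\cV^K$ by one more estimator update. Since $\cV^0=0$ and $\cV^K\ge0$, summing \eqref{potential} gives $\sum_{k<K}\bE\|\sum_je_j^k\|^2\le36L^2S_x$. By Lemma~\ref{flat} and the rule for full passes, $\|v^k-\nabla F(x^k)\|\le\|\sum_je_j^k\|+\bar\epsilon$. The lemma follows.
\end{proof}

\begin{lemma}[Bound on the dual variable]\label{dual}
Let $\delta^k=z^k-(A^+)^T\nabla F(x^k)$. Then
\[
S_z+\bE\|\delta^K\|^2\le(14S_v+59\beta^2S_x)/\sigma .
\]
\end{lemma}
\begin{proof}
The $x$-step and the $z$-step give $A^Tz^{k+1}=v^k+\beta(x^{k+1}-x^k)$. Hence
\begin{equation}\label{xres}
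\|A^Tz^{k+1}-\nabla F(x^{k+1})\|^2\le2\|v^k-\nabla F(x^k)\|^2+8\beta^2\|x^{k+1}-x^k\|^2 .
\end{equation}
We have $(A^+)^TA^T=I$, $\|A^+\|^2=1/\sigma$ and $\delta^0=0$. So $S_\delta=\sum_{k\le K}\bE\|\delta^k\|^2$ is at most $(2S_v+8\beta^2S_x)/\sigma$. Moreover
\[
z^{k+1}-z^k=\delta^{k+1}-\delta^k+(A^+)^T\bigl(\nabla F(x^{k+1})-\nabla F(x^k)\bigr),
\]
so $S_z\le6S_\delta+3L^2S_x/\sigma$. Adding $\bE\|\delta^K\|^2\le S_\delta$ completes the proof.
\end{proof}

From here on, implied constants depend only on upper bounds for $\|A\|$, $\|B\|$ and $1/\sigma$.

\begin{lemma}[Stationary point convergence]\label{convergence}
Let $L\ge1$ and $\sum_j(w_j/p_j)^2\le2L^2$. Then, for some $C_*\ge1$ with $C_*=\cO(1)$,
\[
LS_x+\frac\rho2S_y\le\Delta+\frac{2K\bar\epsilon^2}{L},\qquad
\sum_{k=1}^K\bE\,\cR(x^k,y^k,z^k)\le C_*(L\Delta+K\bar\epsilon^2).
\]
\end{lemma}
\begin{proof}
The $y$-step lowers $\cL_\rho$ by at least $\frac\rho2\|y^{k+1}-y^k\|^2$. For the $x$-step, compare its objective at $x^{k+1}$ and at $x^k$. Smoothness and Young's inequality then show that it changes $\cL_\rho$ by at most
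\[
-(\beta/2-L)\|x^{k+1}-x^k\|^2+\|v^k-\nabla F(x^k)\|^2/(2L).
\]
The $z$-step raises $\cL_\rho$ by $\|z^{k+1}-z^k\|^2/\rho$.

Initially $\cL_\rho\le F^*+\Delta$, by feasibility. At the end, let $g=Ax^K+By^K-c$. The pair $(x^K-A^+g,\,y^K)$ is feasible, so smoothness gives
\[
\cL_\rho(x^K,y^K,z^K)\ge F^*-\langle\delta^K,g\rangle+\Bigl(\frac\rho2-\frac L{2\sigma}\Bigr)\|g\|^2
\ge F^*-\frac{\|\delta^K\|^2}{\rho}.
\]
Summing over the iterations and using Lemma~\ref{dual},
\[
\frac\rho2S_y+\Bigl(\frac\beta2-L\Bigr)S_x
\le\Delta+\frac{S_v}{2L}+\frac{14S_v+59\beta^2S_x}{\rho\sigma}
\le\Delta+\frac{S_v}{L}+LS_x .
\]
Lemma~\ref{variance} and $\beta=150L$ give the first claim.

The first term of $\cR$ is bounded by \eqref{xres}. Optimality in the $y$-step gives
\[
\dist\bigl(B^Tz^{k+1},\partial r(y^{k+1})\bigr)\le\rho\|B^TA\|\,\|x^{k+1}-x^k\|+\|H\|\,\|y^{k+1}-y^k\| .
\]
The third term of $\cR$ equals $\|z^{k+1}-z^k\|^2/\rho^2$. We have $\|H\|=\cO(\rho)$, $\rho=\cO(L)$ and $1/\rho=\cO(1)$. So the residuals sum to $\cO(S_v+L^2S_x+L\rho S_y)$. By the first claim and Lemma~\ref{variance}, this is $\cO(L\Delta+K\bar\epsilon^2)$.
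\end{proof}

\begin{theorem}[Total sampling complexity, upper bound]\label{upper}
Let $L\ge1$ and $\epsilon^2\le L\Delta$, and let the budgets $Q_j$ satisfy \eqref{budget}. Run Algorithm~\ref{alg} with
\[
p_j=\min\Bigl\{1,\frac{Q_j\epsilon^2}{L\Delta}\Bigr\},\qquad
K=\Bigl\lceil\frac{2C_*L\Delta}{\epsilon^2}\Bigr\rceil,\qquad
\bar\epsilon=\frac{\epsilon}{\sqrt{2C_*}} .
\]
Then the output is $\epsilon$-stationary, and the expected number of calls to component $j$ is
\[
\cO\bigl(Q_j+1+\Gamma\Delta\,\ell^{-1/2}\epsilon^{-3/2}\bigr).
\]
In particular, with unit prices and $Q_j=\Delta\epsilon^{-2}(Ww_j^2)^{1/3}$, the expected total number of calls is
\[
\cO\bigl(W\Delta\epsilon^{-2}+N+N\Gamma\Delta\,\ell^{-1/2}\epsilon^{-3/2}\bigr).
\]
\end{theorem}
\begin{proof}
By \eqref{budget},
\[
\sum_j(w_j/p_j)^2\le\sum_jw_j^2+(L\Delta/\epsilon^2)^2\sum_j(w_j/Q_j)^2\le2L^2 .
\]
Lemma~\ref{convergence} now shows that the output is $\epsilon$-stationary and that $S_x=\cO(\Delta/L)$.

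Outside full passes, component $j$ receives at most $2Kp_j=\cO(Q_j)$ calls in expectation. If $\Gamma=0$, there is only one full pass. Otherwise, between two full passes the iterates travel more than $\sqrt{2\ell\bar\epsilon/3}/\Gamma$. Their expected total path length is at most $\sqrt{KS_x}=\cO(\Delta/\epsilon)$. So the expected number of full passes is $1+\cO(\Gamma\Delta\,\ell^{-1/2}\epsilon^{-3/2})$.
\end{proof}

\begin{remark}
For $M$ levels of $n$ components with unit constants, we have $L=M$, $\Gamma\le M$, $\kappa=1$ and $W=M^{3/2}\sqrt n$. If $\epsilon\le c_0/(Mn)$, then \eqref{range} holds and the first term of the total in Theorem~\ref{upper} dominates. This gives the rate $\Theta(M^{3/2}\sqrt n\,\epsilon^{-2})$.
\end{remark}

\begin{remark}
The results determine the $\epsilon^{-2}$ term of the finite-sum complexity. We do not claim that the $\epsilon^{-3/2}$ term is optimal, and we do not treat the online case. The savings are in oracle calls. Algorithm~\ref{alg} stores one vector per component and the Jacobian products at the anchor, and we do not count this memory or the associated arithmetic.
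\end{remark}

\begin{thebibliography}{}

\bibitem[Carmon et~al., 2020]{carmon}
Carmon, Y., Duchi, J.~C., Hinder, O., and Sidford, A. (2020).
Lower bounds for finding stationary points I.
{\em Mathematical Programming}, 184:71--120.

\bibitem[Fang et~al., 2018]{fang}
Fang, C., Li, C.~J., Lin, Z., and Zhang, T. (2018).
SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator.
In {\em NeurIPS}.

\bibitem[Horv\'ath and Richt\'arik, 2019]{horvath}
Horv\'ath, S. and Richt\'arik, P. (2019).
Nonconvex variance reduced optimization with arbitrary sampling.
In {\em ICML}.

\bibitem[Huang et~al., 2019]{huang}
Huang, F., Chen, S., and Huang, H. (2019).
Faster stochastic alternating direction method of multipliers for nonconvex optimization.
In {\em ICML}. arXiv:2008.01296.

\bibitem[Jiang et~al., 2022]{msvr}
Jiang, W., Li, G., Wang, Y., Zhang, L., and Yang, T. (2022).
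Multi-block-single-probe variance reduced estimator for coupled compositional optimization.
In {\em NeurIPS}.

\bibitem[Nguyen et~al., 2017]{sarah}
Nguyen, L.~M., Liu, J., Scheinberg, K., and Tak\'a\v{c}, M. (2017).
SARAH: A novel method for machine learning problems using stochastic recursive gradient.
In {\em ICML}.

\bibitem[Peng et~al., 2026]{peng}
Peng, Y., Tang, Z., and Jia, W. (2026).
Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness.
arXiv:2609.00045.

\bibitem[Tyurin et~al., 2022]{tyurin}
Tyurin, A., Sun, L., Burlachenko, K., and Richt\'arik, P. (2022).
Sharper rates and flexible framework for nonconvex SGD with client and data sampling.
arXiv preprint.

\bibitem[Wang, 2019]{wang}
Wang, Z. (2019).
Nonconvex stochastic nested optimization via stochastic ADMM.
arXiv:1911.05167.

\bibitem[Woodworth and Srebro, 2016]{ws}
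Woodworth, B. and Srebro, N. (2016).
Tight complexity bounds for optimizing composite objectives.
In {\em NeurIPS}.

\bibitem[Yuan et~al., 2019]{yuan}
Yuan, H., Lian, X., and Liu, J. (2019).
Stochastic recursive variance reduction for efficient smooth non-convex compositional optimization.
arXiv:1912.13515.

\bibitem[Zhang and Xiao, 2020]{zxpl}
Zhang, J. and Xiao, L. (2020).
Stochastic variance-reduced prox-linear algorithms for nonconvex composite optimization.
arXiv:2004.04357.

\bibitem[Zhang and Xiao, 2021]{zx}
Zhang, J. and Xiao, L. (2021).
Multi-level composite stochastic optimization via nested variance reduction.
{\em SIAM Journal on Optimization}, 31(2). arXiv:1908.11468.

\bibitem[Zhou and Gu, 2019]{zhougu}
Zhou, D. and Gu, Q. (2019).
Lower bounds for smooth nonconvex finite-sum optimization.
In {\em ICML}.

\end{thebibliography}
\end{document}
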